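# Actuator Security Indices for Sampled-Data Networks: Invariant Zeros, Attack Growth, and Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a stealthy actuator attack can grow when a continuous-time linear network is driven through a zero-order hold and sampled at the same rate. We consider directed networks with a self-loop at every node, dedicated actuators and sensors, and almost all weights. If the honest sensors outnumber the attacked actuators in the sense of a Hall condition, the sampled system has no invariant zero other than $z=1$, whatever zeros and bottlenecks the physical plant has. Its Smith form is given by minimum-cost flows, and the largest stealthy attack grows as $k^d$ for an integer $d$ computable in polynomial time. In particular, an attacker with fewer components than there are sensors reachable from the target actuator achieves at most linear growth. With unprotected sensors, linear growth is possible in this range exactly when the budget reaches the generic security index. We also treat plants with prescribed parameters, under a coprimeness condition and for all but isolated values of one gain. There, stealthy attacks on fewer components than there are sensors are drifts of bounded speed along hidden equilibria. In both settings, an arbitrarily small ripple in the hold removes the last zero and makes these attacks bounded. The constants depend on the plant and the hold, and are not estimated.

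## I. Introduction

An attack on the actuators of a networked control system usually consists of altered data packets. It therefore enters the plant through a hold device, and it only has to be hidden at the sampling instants.

Milošević, Teixeira, Johansson, and Sandberg [1] measure the security of an actuator by the least number $\delta$ of components needed to attack it without changing the measurements. They show that $\delta$ is NP-hard to compute and sensitive to the parameters, and they bound it by a minimum-cut index $\delta_r$. They also point out that a large $\delta_r$ does not certify security. Indices for other types of attacks, and sensor placements that improve more than the bound $\delta_r$, are left for future work.

An operator needs to know how large an attack can become while the measurements stay below an alarm threshold. Rank conditions cannot settle this, since a single unstable invariant zero permits exponential growth even if $\delta=+\infty$. We answer the question for sampled networks in which the honest sensors outnumber the attacked actuators.

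*Literature Review.* The static security index was introduced in [3]. Gracy, Milošević, and Sandberg [2] characterized the generic value $\delta_s\le\delta_r$ of $\delta$ by vertex-disjoint paths. The role of invariant zeros in attack detection is explained in [4], and their generic number in structured systems is studied in [5]. The graph conditions in these works assume independent nonzero matrix entries. They do not apply to sampled networks, because the entries of $e^{Ah}$ are dependent.

Sampling can create unstable zeros in scalar systems [6] and destroy disturbance decoupling [7]. It also permits invisible attacks when the inputs are redundant [8]. Tall systems whose matrix entries are all free generically have no finite nonzero zeros [10]. Sparse tall systems, however, can have zeros, or fail to be left invertible, for generic weights.

The closest result is due to Naghnaeian, Hirzallah, and Voulgaris [9]. They sample the output often enough to observe the state within one hold period, and prove that the only non-minimum-phase zero that can remain is a semisimple one at $z=1$. Moving zeros by shaping the hold goes back to [11], and was used against attacks in [12]. Our results need neither faster sampling nor a hold tailored to the plant. The proofs use matroid intersection [13] and ideas from the theory of mixed matrices [14].

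*Contributions.* Firstly, we find the complete Smith form of a sampled network with self-loops and generic weights, under a Hall condition (Theorem 1). Secondly, we derive the exact order of growth of stealthy attacks (Theorem 2), and identify $\delta_s$ as the threshold between bounded and linear growth for budgets below the number of reachable sensors, when these are unprotected (Corollary 1). Thirdly, we treat plants with a single free gain, which allows symmetric, Laplacian, and second-order models that pass a coprimeness test (Theorem 3). Finally, we obtain sensor placements that limit all stealthy attacks of a given budget (Corollary 2).

*Organization.* Section II formulates the problem. Section III describes the zeros, and Section IV the growth of attacks. Section V treats sensor placement, Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

## II. Attack Growth $\Gamma$

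### A. Model Setup

The plant is $\dot x=Ax+Bv$, with $n$ states and $n_u$ actuators. Its $n_y$ sensors read $Cx$ at the times $kh$, where $h>0$. As in [1], we set the known control input to zero. The attacker controls a nonempty set $S$ of actuators and a set $Y_a$ of unprotected sensors. This *attack set* has $|S|+|Y_a|$ components. The remaining sensors form the *honest* set $H$.

The actuator attack $a(k)$ enters through the hold

$$
v(t)=\begin{cases}(1+\gamma)a(k),& kh\le t<kh+h/2,\\ (1-\gamma)a(k),& kh+h/2\le t<kh+h.\end{cases}
$$

Our main case is the zero-order hold, $\gamma=0$. A *ripple* $\gamma\ne0$ will serve as a defense. The attacker knows $A,B,C,h,\gamma$, but cannot bypass the hold. Attacked sensors can be made to report zero, so only the following system matters:

$$
x(k+1)=A_hx(k)+\varphi(A)B_Sa(k),\qquad y(k)=C_Hx(k). \tag{1}
$$

Here $A_h=e^{Ah}$, the matrix $B_S$ consists of the columns of $B$ in $S$, and $C_H$ consists of the rows of $C$ in $H$. The entire function $\varphi$ is given by $\varphi(0)=h$ and

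$$
\varphi(\lambda)=\frac{(\eta-1)\big((1+\gamma)\eta+1-\gamma\big)}{\lambda},\qquad \eta=e^{\lambda h/2}. \tag{2}
$$

We write

$$
G(z)=C(zI-A_h)^{-1}\varphi(A)B,\qquad 
P(z)=\begin{bmatrix}zI-A_h&-\varphi(A)B_S\\ C_H&0\end{bmatrix}.
$$

The submatrix of $G$ with rows $Y$ and columns $S$ is $G[Y,S]$. The invariant zeros of (1) are the roots of the invariant factors in the Smith form of $P$.

### B. Attack Growth $\Gamma$: Problem Formulation

**Problem 1.** For $i\in S$, find the order of growth, as $k\to\infty$, of

$$
\Gamma_i(k)=\sup\big\{|a_i(k)| : (1)\text{ holds},\ x(0)=0,\ \|y(t)\|\le1\text{ for all }t\ge0\big\}.
$$

By linearity, an alarm threshold $\varepsilon$ permits the amplitude $\varepsilon\Gamma_i(k)$. A perfectly undetectable attack on actuator $i$ makes $\Gamma_i(k)$ infinite for large $k$. We use the notation $\Delta a(k)=a(k+1)-a(k)$ and $\|y\|_{k,\tau}=\max_{k\le t\le k+\tau}\|y(t)\|$.

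## III. Invariant Zeros of Sampled Networks

The proofs for this section are in Appendix A.

### A. Structural Model

**Assumption 1.** A directed graph on $n$ nodes is given, with a self-loop at every node. The entry $A(w,v)$ is a free real weight if $(v,w)$ is an edge, and is zero otherwise. The columns of $B$ are distinct unit vectors, and so are the rows of $C$.

We identify actuators and sensors with their nodes. Paths of length zero are allowed. For a node set $X$, let $R(X)$ be the set of honest sensors reachable from $X$. "Almost all weights" refers to Lebesgue measure, for arbitrary fixed $h$ and $\gamma$.

**Definition 1.** A *routing* from $S$ to $H$ is a family of directed paths with distinct initial nodes in $S$ and distinct terminal nodes in $H$. Each path is labeled *static* or *aliased*, and the static paths must be pairwise vertex-disjoint. The *cost* is the number of aliased paths. Let $J_m(S,H)$ be the least cost of a routing with $m$ paths, or $+\infty$ if none exists. Let $J(S,H)$ be its value for the largest feasible $m$.

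These numbers are minimum-cost flow values. Introduce a terminal of capacity one for each element of $S$ and of $H$. Connect the terminals at zero cost through a copy of the graph with unit node capacities. Then add an arc of cost one from each actuator terminal to the terminal of each sensor that it reaches.

### B. The Smith Form

The first result says that each aliased path contributes one factor $z-1$ to a minor.

**Proposition 1.** Let Assumption 1 hold and $\gamma=0$. For almost all weights, and all sets $S$ of $m$ actuators and $Y$ of $m$ sensors, $\det G[Y,S]$ vanishes at $z=1$ to order exactly $J_m(S,Y)$.

Individual minors generally have many other zeros. The next theorem shows that a surplus of one sensor prevents any of them from being an invariant zero.

**Theorem 1.** Let Assumption 1 hold, and suppose that

$$
|R(X)|>|X\cap S|\quad\text{for every nonempty node set }X. \tag{3}
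$$

Then, for almost all weights, $P$ has full column normal rank and:

1. If $\gamma=0$, its invariant factors are $1$, repeated $n$ times, and $(z-1)^{J_m(S,H)-J_{m-1}(S,H)}$ for $m=1,\dots,|S|$.
2. If $\gamma\ne0$, all its invariant factors equal $1$.

Condition (3) involves reachability only. In a strongly connected network it reads $|H|>|S|$, even if all paths from the actuators to the sensors share one node.

## IV. Properties of $\Gamma$

The proofs for this section are in Appendix B.

### A. Exact Order of Growth

We now drop (3). Let $S^\circ$ be the largest set $X\subseteq S$ that maximizes $|X|-|R(X)|$. It exists because this function is supermodular, and it is found in polynomial time from the Dulmage–Mendelsohn decomposition [14].

**Theorem 2.** Let Assumption 1 hold. For almost all weights there exist $M$ and $\tau$ such that the following holds for every attack set and every $i\in S\setminus S^\circ$.

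1. If $\gamma=0$, then
$$
\Gamma_i(k)=\Theta(k^d),\qquad d=J(S,H)-J(S\setminus i,H).
$$
Moreover, $|\Delta^da_i(k)|\le M\|y\|_{k,\tau}$ along every trajectory of (1), from any initial state.
2. If $\gamma\ne0$, then $|a_i(k)|\le M\|y\|_{k,\tau}$ along every trajectory of (1).

Thus two minimum-cost flow computations give the growth exponent. Every positive integer occurs as an exponent (Example 2).

### B. Relation of $\Gamma$ to Security Indices

Let $\nu_i$ be the number of sensors, attacked or not, that are reachable from actuator $i$. Let $\delta_s(i)$ be the generic index of [2], evaluated on the physical graph. It is the least size of an attack set with $i\in S$ for which deleting $i$ from $S$ does not reduce the maximum number of vertex-disjoint paths from $S$ to $H$. Let $\Gamma_i^f(k)$ be the maximum of $\Gamma_i(k)$ over the attack sets with at most $f$ components.

**Corollary 1.** Let Assumption 1 hold and $1\le f<\nu_i$. For almost all weights, $\Gamma_i^f(k)=O(k)$ if $\gamma=0$, and $\Gamma_i^f(k)=O(1)$ if $\gamma\neq 0$. If $\gamma=0$ and no sensor is protected, then

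$$
\Gamma_i^f(k)=\begin{cases}\Theta(1),& f<\delta_s(i),\\ \Theta(k),& f\ge\delta_s(i).\end{cases}
$$

The first statement is a security certificate that requires only one graph search. The second gives $\delta_s$ its meaning for a sampled plant: in this range of budgets, it is the price of a drift of bounded speed.

**Remark 1.** The restriction $f<\nu_i$ cannot be dropped. With $\nu_i$ components, the attacker can leave a single reachable sensor honest. If that sensor is at distance at least two and $h$ is small, the zero-order hold creates an unstable zero [6], which permits exponential growth [9].

### C. Plants with Prescribed Parameters

Physical laws often tie the weights together. We therefore replace Assumption 1 by a condition on one numerical plant with one free gain $\kappa$, such as a damping coefficient.

**Assumption 2.** $B$ has full column rank, $C$ has full row rank, and $A=A_0+\kappa pq^T$ with $q^Tp\ne0$. Write $\det(sI-A)=\pi_0(s)-\kappa\pi_1(s)$. One of the following holds:

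- (i) $\pi_0$ and $\pi_1$ are coprime.
- (ii) Their greatest common divisor is $s$. For all but finitely many $\kappa$, the right and left null vectors $r_0,\ell_0$ of $A$ satisfy $r_0\notin\operatorname{im}B$, and no entry of $Cr_0$ or $\ell_0B$ is zero.

Case (i) means that $(A_0,p,q^T)$ is controllable and observable. Case (ii) allows for the uniform angle shift in swing equations with angle measurements. Stability is not required.

Define the space of *hidden equilibria*

$$
\mathcal N=\{(x,a):Ax+B_Sa=0,\ C_Hx=0\}.
$$

**Theorem 3.** Let Assumption 2 hold, and fix $h>0$ and $\gamma$. For every real $\kappa$ outside a discrete set, there exist $M$ and $\tau$ such that the following holds for every attack set with fewer than $n_y$ components and every trajectory $\xi=(x,a)$ of (1).

1. If $\gamma=0$, every invariant factor of $P$ is $1$ or $z-1$, and
$$
\|\Delta\xi(k)\|+\operatorname{dist}(\xi(k),\mathcal N)\le M\|y\|_{k,\tau}. \tag{4}
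$$
For $i\in S$, we have $\Gamma_i(k)=\Theta(k)$ if some element of $\mathcal N$ has $a_i\ne0$, and $\Gamma_i(k)=O(1)$ otherwise.
2. If $\gamma\ne0$, then $\|\xi(k)\|\le M\|y\|_{k,\tau}$.

Whether $\mathcal N$ contains a vector with $a_i\neq0$ is a static question of the type studied in [3]. For these plants and budgets, a static security index therefore decides exactly whether the zero-order hold admits unbounded stealthy attacks.

## V. Sensor Placement for Limiting $\Gamma$

**Corollary 2.** Let Assumption 1 hold, and let every actuator reach at least $f+1$ sensors. For almost all weights and every actuator $i$, $\Gamma_i^f(k)$ is $O(k)$ if $\gamma=0$ and $O(1)$ if $\gamma\ne0$. Conversely, if an actuator reaches fewer than $f$ sensors, all unprotected, then $f$ components permit a perfectly undetectable attack for every $\gamma$.

The first claim follows from Corollary 1. For the second, the attacker takes the actuator and all the sensors it reaches.

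In a strongly connected network with ripple, $f+1$ sensors at arbitrary distinct nodes thus suffice, regardless of the number of actuators. For unprotected sensors, this is within one of the minimum. In general, the function $\sum_i\min\{\nu_i,f+1\}$ is nondecreasing and submodular in the sensor set. If the condition of Corollary 2 is feasible, the greedy algorithm meets it with at most $1+\ln n_u$ times the least number of sensors that do so [16].

## VI. Illustrative Examples

**Example 1.** Let nodes 1 and 2 be actuated. Besides the loops, take the edges $(1,2)$, $(1,3)$, $(2,3)$, and edges from node 3 to $n_y\ge3$ measured nodes.

In continuous time, all transfer functions from actuator 1 to the sensors share the zero $A_{22}-A_{32}A_{21}/A_{31}$. If it is positive, that actuator alone permits an exponentially growing stealthy attack. The two actuators together permit a perfectly undetectable attack. Further sensors behind node 3 remove neither attack.

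Now use a zero-order hold and generic weights. At most one path through node 3 can be static, so $d=0$ for $S=\{1\}$ and $d=1$ for $S=\{1,2\}$. The first attacker is limited to bounded signals and the second to linear growth. With ripple, both are limited to bounded signals.

**Example 2.** For $t=1,\dots,d$, let group $t$ consist of a hub, $t+1$ actuated nodes pointing to the hub, and $t+2$ measured nodes to which the hub points. For $t\ge2$, let $t$ of its actuated nodes also point to distinct measured nodes of group $t-1$, one each. All actuators are attacked, all sensors are honest, and $i$ belongs to group 1. Condition (3) holds.

Without $i$, there is a routing of all actuators at cost zero, with one path through each hub. With $i$, two paths use the first hub. If at least two paths use hub $t-1$, at most $t-1$ sensors of that group remain, so at least two paths use hub $t$. Exactly two per hub is feasible. Hence $J(S,H)=d$, and $\Gamma_i(k)=\Theta(k^d)$ for $\gamma=0$ and almost all weights.

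## VII. Conclusion and Future Work

For the networks considered here, a surplus of honest sensors leaves $z=1$ as the only possible invariant zero after sampling. The bottlenecks of the graph determine its multiplicities, and hence the growth of stealthy attacks. A ripple in the hold removes it.

Our results concern orders of growth. The constant $M$ should be expected to be large for fast sampling, distant sensors, or a small ripple, and estimating it is the main open problem for applications. Theorem 2 also does not cover the actuators in $S^\circ$, for which the location of the sampling zeros matters.

## Appendix

### A. Proofs of Section III

Put $\zeta=z-1$ and $j=|S|$. Let $\mathcal O$ be the ring of real rational functions without a pole at $z=1$. "Order" means order of vanishing at $z=1$.

If $A$ has simple spectrum $\Lambda$, let $\Pi_\lambda=r_\lambda\ell_\lambda$ be its rank-one spectral projectors. For $T\subseteq\Lambda$, put $\Pi_T=\sum_{\lambda\in T}\Pi_\lambda$. The first lemma is the linear matroid intersection theorem of Edmonds; see [13].

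**Lemma 1.** For matrices $M_1,M_2$ and indeterminates $w_\lambda$, the rank of $\sum_\lambda w_\lambda M_1\Pi_\lambda M_2$ is the minimum of the submodular function

$$
\psi(T)=\operatorname{rank}(M_1\Pi_T)+\operatorname{rank}\big((I-\Pi_T)M_2\big).
$$

**Lemma 2.** Under Assumption 1, let node $s$ have no incoming edge except its loop. Ordering $s$ first, write

$$
A=\begin{bmatrix}\lambda&0\\ \beta&A'\end{bmatrix},\qquad r(\lambda)=\begin{bmatrix}1\\(\lambda I-A')^{-1}\beta\end{bmatrix}.
$$

For almost all $(A',\beta)$, the entries of $r(\lambda)$ at the nodes reachable from $s$ are linearly independent functions of $\lambda$. The other entries are zero.

*Proof.* Restrict $(A',\beta)$ to the reachable nodes. The loops exclude dilations, so this pair is controllable for almost all weights [15]. If $c_0+c^T(\lambda I-A')^{-1}\beta\equiv0$, then $c_0=0$ and $c^TA'^m\beta=0$ for all $m$. Hence $c=0$. ∎

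**Lemma 3.** Let $A$ depend affinely on real parameters. Consider a property of $(A_h,\varphi(A))$ expressed by polynomial equations, logical connectives, and quantifiers over $\mathbb C$. Its truth value is constant outside a null set of parameters. For one parameter, it is constant outside a discrete set.

*Proof.* By quantifier elimination over $\mathbb C$, the property is a Boolean combination of finitely many polynomial equations. Each polynomial is an entire function of the parameters. Remove the zeros of those that do not vanish identically. ∎

Call the plant *nonresonant over* a field $K\subseteq\mathbb R$ if the following hold: $K$ contains $h$, $\gamma$, and the entries of $A,B,C$; the spectrum is simple; and the numbers $e^{\lambda h}$, $\lambda\in\Lambda\setminus\{0\}$, are algebraically independent over $K$. Let $\bar K$ be the algebraic closure of $K$ in $\mathbb C$.

**Lemma 4.** Let the plant be nonresonant over $K$, and let $B_S$ have rank $j$. Suppose that, for $(M_1,M_2)=(C_H,B_S)$,

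$$
\psi(T)>j\quad\text{for every nonempty }T\subseteq\Lambda. \tag{5}
$$

Then $P(z)$ has full column rank, except possibly when $\gamma=0$ and $z=1$.

*Proof.* For $t\in\mathbb C^\Lambda$, put

$$
N(t)=\begin{bmatrix}\sum_\lambda t_\lambda\Pi_\lambda&-B_S\\ C_H&0\end{bmatrix}.
$$

By Lemma 1 and a Schur complement, $N(t)$ has rank $n+j$ for generic $t$. Its maximal minors lie in $\bar K[t]$. They have degree at most one in each variable, because $\Pi_\lambda$ has rank one.

*Step 1: the maximal minors have no nonconstant common factor.* Suppose a common factor involves $t_\lambda$. After division by it, the minors do not depend on $t_\lambda$. The ratios of the maximal minors determine the column space. Thus $N(t)$ and $N(t')$ have the same column space for generic $t,t'$ differing only in coordinate $\lambda$. By subtraction, that space contains $(r_\lambda,0)$.

Replacing $B_S$ by $[B_S\ \ r_\lambda]$ therefore does not raise the generic rank. By Lemma 1, some $T$ satisfies

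$$
\operatorname{rank}(C_H\Pi_T)+\operatorname{rank}\big((I-\Pi_T)[B_S\ \ r_\lambda]\big)=j.
$$

Condition (5) forces $T=\emptyset$, so $r_\lambda\in\operatorname{im}B_S$. But then the term $t_\lambda\Pi_\lambda$ can be removed from $N(t)$ by adding multiples of the last $j$ columns to the first $n$. No maximal minor depends on $t_\lambda$, a contradiction.

*Step 2: evaluation at the sampled system.* By (2) and nonresonance, $\varphi(\lambda)\ne0$ on $\Lambda$. Therefore

$$
P(z)=\operatorname{diag}(\varphi(A),I)\,N(t),\qquad t_\lambda=\frac{z-e^{\lambda h}}{\varphi(\lambda)}. \tag{6}
$$

Fix $z$ with $(\gamma,z)\ne(0,1)$. For $\lambda\ne0$, the number $\eta=e^{\lambda h/2}$ satisfies

$$
\lambda(z-\eta^2)=t_\lambda\big((1+\gamma)\eta^2-2\gamma\eta-(1-\gamma)\big).
$$

Comparing coefficients shows that this is an identity in $\eta$ only if $\gamma=0$ and $z=1$. So every $e^{\lambda h}$ is algebraic over $\bar K(z,t)$.

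If $0\notin\Lambda$, this field has transcendence degree at least $n$ over $\bar K$. If $0\in\Lambda$, the degree is at least $n-1$, and $z=1+ht_0$. In both cases $\bar K(t)$ has transcendence degree at least $n-1$. The prime ideal of polynomials over $\bar K$ that vanish at $t$ has height at most one, so it is zero or principal. By Step 1, it cannot contain all the maximal minors. ∎

**Proof of Proposition 1.** For almost all weights, $I-A_h$ is invertible, and hence so is $A$. We have $G(z)=Cg_z(A)B$, where

$$
g_z(\lambda)=\frac{\varphi(\lambda)}{z-e^{\lambda h}}=-\frac1\lambda+\frac{\zeta}{\lambda(z-e^{\lambda h})}. \tag{7}
$$

Put $J=J_m(S,Y)$.

*Lower bound on the order.* By (7), $G=G_0+\zeta G_1(z)$, where $G_0=-CA^{-1}B$ and $G_1$ is analytic at $1$. Thus

$$
\det G[Y,S]=\sum_{S',Y'}\pm\,\zeta^{|S\setminus S'|}\det G_0[Y',S']\,\det G_1[Y\setminus Y',S\setminus S'],
$$

where $S'\subseteq S$ and $Y'\subseteq Y$ have equal size. By Jacobi's identity, $\det G_0[Y',S']$ is proportional to the minor of $A$ with rows $S'$ and columns $Y'$ deleted. A nonzero term of that minor contains vertex-disjoint paths from $S'$ onto $Y'$. The entry $(y,s)$ of a function of $A$ vanishes unless $y$ is reachable from $s$. Every nonzero summand therefore gives a routing of cost $|S\setminus S'|$, and the order is at least $J$. This also settles $J=+\infty$.

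*Upper bound.* The coefficient of $\zeta^J$ is meromorphic in the weights, so it suffices to find one choice of weights with order at most $J$. We use induction on $m$. If $J=0$, give weight $-1$ to the loops, $1$ to the edges of the static paths, and $0$ to all other edges. Then $G_0[Y,S]$ is a permutation matrix.

Let $J>0$. Among the optimal routings, first minimize the total length of the static paths, and then that of the aliased paths. We claim that some aliased path starts at a node lying on no other path.

- Suppose a static path from $s'$ contains the initial node $s$ of an aliased path. We could start the static path at $s$, and give $s'$ an aliased path to the former terminal of $s$. This would shorten the static paths.
- Suppose every initial node of an aliased path lies on another aliased path. Then there is a cyclic sequence of such nodes in which each lies on the path of its predecessor. Giving each node the remaining part of that path would shorten the aliased paths.

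This proves the claim. Let $s$ be such a node, and let $y_0$ be the terminal of its path. Set the weights of the edges entering $s$ to zero, except for the loop. In the notation of Lemma 2, column $s$ of $g_z(A)$ is

$$
g_z(\lambda)r(\lambda)-\begin{bmatrix}0\\ g_z(A')(\lambda I-A')^{-1}\beta\end{bmatrix}.
$$

It vanishes at the nodes not reachable from $s$. The other columns are those of $g_z(A')$, preceded by a zero.

Expand $\det G[Y,S]$ along column $s$, with cofactors $c_y(\zeta)$. These do not depend on $\lambda$. The other paths avoid $s$, so by induction $c_{y_0}$ has order at most $J-1$ for almost all $A'$. Fix $(A',\beta)$ for which both this and Lemma 2 hold.

Let $\mu\le J-1$ be the least order of $c_y$ over the $y\in Y$ reachable from $s$, and let $c_{y,\mu}$ be the coefficient of $\zeta^\mu$ in $c_y$. By (7), the coefficient of $\zeta^{\mu+1}$ in the determinant is

$$
\frac{\sum_yc_{y,\mu}r_y(\lambda)}{\lambda(1-e^{\lambda h})}+\text{a rational function of }\lambda.
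$$

The numerator is a nonzero rational function by Lemma 2. The whole expression is therefore not rational, and is nonzero for some real $\lambda$. ∎

**Proof of Theorem 1.** *Step 1: an acyclic subgraph satisfies (3).* Give each node the supply $1/n$, increased by one if the node lies in $S$. Let each honest sensor absorb at most one unit, and let the edges have unlimited capacity. By (3), the supply of any set $X$ is at most $|R(X)|$. The max-flow min-cut theorem gives a feasible flow. After canceling directed cycles, its support is acyclic. Within this support, every nonempty $X$ sends more than $|X\cap S|$ units to the sensors, so (3) still holds.

*Step 2: condition (5) holds for some weights.* Choose generic weights on this subgraph and on the loops, and set the others to zero. The resulting matrix $A^\circ$ is triangular in a topological order. Each node $v$ has an eigenvalue $\lambda_v=A^\circ(v,v)$. Its eigenvector $r^v$ is given by Lemma 2, applied to the nodes reachable from $v$.

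Suppose a node set $T$ can be matched onto $Y\subseteq H$, each node to a sensor that it reaches. We show by induction that $\det[r^v_y]_{y\in Y,v\in T}\ne0$. Let $v$ be topologically first in $T$. The variable $\lambda_v$ occurs only in column $v$. The cofactor of the sensor matched to $v$ is nonzero by induction. Lemma 2 then shows that the expansion along this column is nonzero.

Put $V_T=\operatorname{span}\{r^v:v\in T\}$. Condition (5) is equivalent to

$$
\dim C_HV_T>\dim(V_T\cap\operatorname{im}B_S)\quad\text{for all }T\ne\emptyset. \tag{8}
$$

If $T$ contains a node $v\notin S$, then (3) and Hall's theorem match $(T\cap S)\cup\{v\}$ into $H$. The left side of (8) is thus at least $|T\cap S|+1$. By triangularity, a vector of $V_T$ is determined by its coordinates in $T$, so the right side is at most $|T\cap S|$.

If $T\subseteq S$, Hall's theorem shows that the left side equals $|T|$. Take $v\in T$. The set $X$ of nodes reachable from $v$ contains $R(X)$, so (3) gives $X\not\subseteq S$. Since $r^v$ is nonzero throughout $X$, it does not lie in $\operatorname{im}B_S$. The right side of (8) is therefore less than $|T|$.

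*Step 3: almost all weights.* Ranks are lower semicontinuous, so (5) holds on a neighborhood of $A^\circ$ in the full weight space. At $A^\circ$, the Jacobian of the eigenvalues with respect to the loop weights is the identity. The off-diagonal weights and the eigenvalues are thus local coordinates.

These coordinate functions and the functions $e^{h\lambda_v}$ are jointly algebraically independent. There are countably many polynomials over $K_0=\mathbb Q(h,\gamma)$, so the values of these functions are algebraically independent over $K_0$ at almost every point. At such a point, let $K$ be generated over $K_0$ by the weights. The coordinates lie in $\bar K$ and are as numerous as the weights, so they form a transcendence basis of $\bar K$ over $K_0$. Hence the plant is nonresonant over $K$.

The conclusion of Lemma 4 now holds on a set of positive measure. By Lemma 3, it holds for almost all weights. This proves statement 2, and shows that for $\gamma=0$ all invariant factors are powers of $\zeta$.

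Over $\mathcal O$, the matrix $P$ is equivalent to $\operatorname{diag}(I_n,G[H,S])$. By Proposition 1, the least order of an $m\times m$ minor of $G[H,S]$ is $J_m(S,H)$. The successive differences of these orders are the exponents in the Smith form. ∎

### B. Proofs of Section IV

**Proof of Theorem 2.** *Step 1: reduction to (3).* Put $H^\circ=R(S^\circ)$, $S^*=S\setminus S^\circ$, and $H^*=H\setminus H^\circ$. By the choice of $S^\circ$, every nonempty $X\subseteq S^*$ reaches more than $|X|$ sensors of $H^*$.

Let $X^*$ be the set of nodes that reach $H^*$. No edge enters $X^*$ from outside, and $X^*\cap S=S^*$. The states in $X^*$ therefore form a system with inputs $S^*$ and outputs $H^*$, and this system satisfies (3). Denote its matrices by $A_h^*$, $P^*$, and $G^*=G[H^*,S^*]$.

If $\gamma\ne0$, Theorem 1 gives a polynomial left inverse of $P^*$. With $z$ acting as the forward shift, trajectories satisfy $P^*(z)(x,a)=(0,y)$. This proves statement 2. From now on, let $\gamma=0$.

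By the deficiency form of Hall's theorem, a largest routing from $S$ has $|S^*|+|H^\circ|$ paths. Every path starts in $S^*$ or ends in $H^\circ$. Thus a largest routing sends all of $S^*$ into $H^*$, and covers $H^\circ$ from $S^\circ$. The same holds for $S\setminus i$, with one path fewer. Paths of the two kinds cannot meet, since $S^\circ$ does not reach $H^*$. Their costs can be minimized separately, so

$$
d=J(S^*,H^*)-J(S^*\setminus i,H^*).
$$

*Step 2: the algebraic meaning of $d$.* Let $\mathcal M$ be the quotient of $\mathcal O^{1\times|S^*|}$ by the row module of $G^*$. By the Smith form, its length is the least order of a maximal minor, namely $J(S^*,H^*)$. Factoring out $e_i^T$ amounts to deleting column $i$, and leaves the length $J(S^*\setminus i,H^*)$. The cyclic submodule generated by $e_i^T$ thus has length $d$. In other words, $d$ is the least nonnegative integer for which

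$$
\zeta^de_i^T=\rho\,G^*\quad\text{for some row }\rho\text{ over }\mathcal O. \tag{9}
$$

*Step 3: upper bound.* Since $zI-A_h^*$ is invertible over $\mathcal O$, (9) places $\zeta^d[0\ \ e_i^T]$ in the row module of $P^*$ over $\mathcal O$. After clearing denominators, its polynomial row module contains $\omega\zeta^d[0\ \ e_i^T]$ for a polynomial $\omega$ with $\omega(1)\ne0$. By Theorem 1, it also contains $\zeta^L[0\ \ e_i^T]$ for large $L$. By Bézout's identity, it contains $\zeta^d[0\ \ e_i^T]$.

Hence $\Delta^da_i(k)$ is a fixed linear combination of $y(k),\dots,y(k+\tau)$ for some $\tau$. If $x(0)=0$, extend the trajectory by zero to negative times and sum $d$ times. This gives $\Gamma_i(k)=O(k^d)$.

*Step 4: lower bound.* Write the Smith form over $\mathcal O$ as

$$
G^*=U\begin{bmatrix}D\\0\end{bmatrix}V.
$$

A row belongs to the row module of $G^*$ exactly when its product with $V^{-1}D^{-1}$ has entries in $\mathcal O$. By (9), some column $w$ of $V^{-1}D^{-1}$ has an $i$th entry of order exactly $-d$, and $G^*w$ has entries in $\mathcal O$. For $d=0$, we may simply take $w=e_i$.

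Clearing denominators gives $L\ge d$ and a polynomial vector $\tilde w$ such that $\tilde w_i$ has order $L-d$ and $G^*\tilde w$ has order at least $L$. Put $\chi=\det(zI-A_h^*)$, and let $B_h^*$ be the sampled input matrix of the subsystem. Let $\sigma(k)=\binom{k-k_0}{L}$ for $k\ge k_0$, and $\sigma(k)=0$ otherwise. Then

$$
a=\chi(z)\tilde w(z)\sigma,\qquad x=\operatorname{adj}(zI-A_h^*)B_h^*\tilde w(z)\sigma
$$

is a trajectory of the subsystem, and it starts from zero if $k_0$ is large. The polynomial vector $\chi G^*\tilde w$ is divisible by $\zeta^L$, and $\Delta^L\sigma$ is a unit step. The output on $H^*$ is therefore bounded. For large $k$, the signal $a_i(k)$ is a polynomial of degree exactly $d$.

It remains to hide this attack from $H^\circ$. By Step 1 and Proposition 1, $G[H^\circ,S^\circ]$ has full row normal rank, and so has a rational right inverse. This inverse becomes proper after a fixed delay. For large $k_0$, the actuators $S^\circ$ can thus cancel the output on $H^\circ$ exactly, and they do not affect $H^*$. Rescaling gives $\Gamma_i(k)=\Omega(k^d)$. ∎

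**Proof of Corollary 1.** Take an attack set with $i\in S$ and at most $f$ components. Then $|R(i)|\ge\nu_i-|Y_a|>|S|$. Since $|R(S^\circ)|\le|S^\circ|$, we have $i\notin S^\circ$, and Theorem 2 applies. An optimal largest routing from $S\setminus i$ misses a sensor of $R(i)$. Adding an aliased path from $i$ shows that $d\le1$.

Now let $\gamma=0$, and let all sensors be unprotected. Suppose $f<\delta_s(i)$. In an optimal largest routing from $S\setminus i$, let $S'$ be the initial nodes of the static paths, and $Y''$ the terminals of the aliased paths. The attack set $(S'\cup\{i\},\,Y_a\cup Y'')$ has at most $f$ components. There are disjoint paths from all of $S'$ into $H\setminus Y''$. By the definition of $\delta_s(i)$, the same is true of $S'\cup\{i\}$. Adding the old aliased paths gives a largest routing from $S$ with no extra cost. Thus $d=0$.

Suppose $f\ge\delta_s(i)$, and take an attack set attaining $\delta_s(i)$. By Proposition 1, the rank of any submatrix of $G(1)$ is the corresponding maximum number of disjoint paths. So $G(1)[H,S]$ has a null vector with nonzero $i$th entry. Its restriction to $S^*$ is a null vector of $G^*(1)$. Hence (9) cannot hold with $d=0$, and $d=1$. ∎

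**Proof of Theorem 3.** Put $l=|H|$. The bound on the size of the attack set means that $j<l$.

*Step 1: nonresonance.* Divide $\pi_0-\kappa\pi_1$ by $\gcd(\pi_0,\pi_1)$. The result is linear in $\kappa$ with coprime coefficients, so it is irreducible over $\mathbb C(\kappa)$. Analytic continuation therefore permutes its roots $\lambda_1(\kappa),\dots,\lambda_m(\kappa)$ transitively. The polynomial $\pi_1$ has degree $n-1$ and leading coefficient $q^Tp$. As $\kappa\to\infty$, one root is thus $\kappa q^Tp+O(1)$, and the others stay bounded.

We claim that the functions $e^{h\lambda_1},\dots,e^{h\lambda_m}$ are algebraically independent over $\mathbb C(\kappa)$. Otherwise, take a polynomial relation involving as few of them as possible, and say that it involves $e^{h\lambda_1}$. Continue it to the real ray on which $\kappa q^Tp\to+\infty$, in such a way that $\lambda_1$ becomes the unbounded root.

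The other exponentials are convergent Puiseux series in $1/\kappa$. Each coefficient of the relation, viewed as a polynomial in $e^{h\lambda_1}$, is therefore identically zero or asymptotic to a nonzero multiple of a power of $|\kappa|$. Since $e^{h\lambda_1}$ outgrows every power, all the coefficients vanish identically. One of them is a nontrivial relation involving fewer exponentials, a contradiction.

Let $K_0$ be generated by $h$, $\gamma$, and the entries of $A_0,p,q,B,C$. There are countably many polynomials over $K_0$, and a nonzero analytic function has countably many zeros. Thus, for all but countably many real $\kappa$, the number $\kappa$ is transcendental over $K_0$ and the plant is nonresonant over $K=K_0(\kappa)$. Fix such a $\kappa$, avoiding the exceptions in (ii). The nonzero eigenvalues are the roots of an irreducible polynomial over $K$, so they form one Galois orbit.

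*Step 2: condition (5).* If $M_1,M_2$ have entries in $K$, the function $\psi$ of Lemma 1 is Galois invariant. By submodularity, its minimizers are closed under union. The largest minimizer is therefore Galois invariant. It must be $\emptyset$ or $\Lambda$, or, in case (ii), $\{0\}$ or $\Lambda\setminus\{0\}$.

For $(M_1,M_2)=(C_H,B_S)$, Assumption 2 gives

$$
\psi(\emptyset)=j,\quad \psi(\Lambda)=l,\quad \psi(\{0\})=1+j,\quad \psi(\Lambda\setminus\{0\})\ge(l-1)+1.
$$

The largest minimizer is thus $\emptyset$. This is (5), so Lemma 4 applies.

*Step 3: the zero at $1$.* Let $\gamma=0$. By (6), $P$ is equivalent to $N_0+\zeta N_1$, where

$$
N_0=\begin{bmatrix}-A&-B_S\\ C_H&0\end{bmatrix},\qquad N_1=\begin{bmatrix}\varphi(A)^{-1}&0\\0&0\end{bmatrix}.
$$

Put $e=\dim\mathcal N$. Choose bases $U$ and $W$ over $K$ for the right and left kernels of $N_0$. Let $U_1$ be the first $n$ rows of $U$, and $W_1$ the first $n$ columns of $W$. Since $B_S$ and $C_H$ have full rank, $\operatorname{rank}U_1=e$ and $\operatorname{rank}W_1=e+l-j>e$. Moreover,

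$$
WN_1U=\sum_\lambda\varphi(\lambda)^{-1}W_1\Pi_\lambda U_1.
$$

The coefficients for $\lambda\ne0$ are algebraically independent over $\bar K$, and $\varphi(0)=h\in K$. Minors are homogeneous in these coefficients, so the rank is given by Lemma 1.

As in Step 2, at most four sets need to be checked. We have $\psi(\emptyset)=e$, $\psi(\Lambda)>e$, and $\psi(\Lambda\setminus\{0\})\ge\operatorname{rank}W_1-1\ge e$. Also $\psi(\{0\})\ge e$, because $\operatorname{im}U_1\subseteq\ker C_H$ does not contain $r_0$. Hence $WN_1U$ has full column rank.

If an invariant factor were divisible by $\zeta^2$, there would be $v_0\ne0$ and $v_1$ with $N_0v_0=0$ and $N_0v_1+N_1v_0=0$. Multiplication by $W$ gives a contradiction. Every invariant factor is therefore $1$ or $\zeta$.

*Step 4: controllability and the exceptional set.* If $\Pi_\lambda B_S=0$ for one nonzero eigenvalue, Galois conjugacy gives the same for all of them. Then $B_S=0$ in case (i), and $\operatorname{im}B_S\subseteq\operatorname{span}r_0$ in case (ii). Both are excluded. In case (ii), $\Pi_0B_S\ne0$ by assumption. The eigenvalues of $A_h$ are distinct and $\varphi(A)$ is invertible, so (1) is controllable.

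Controllability, invertibility of $\varphi(A)$, and the rank properties in Steps 2 and 3 are all of the type covered by Lemma 3. They hold for all but countably many $\kappa$, and hence outside a discrete set. Take any $\kappa$ outside this set.

*Step 5: the estimates.* If $\gamma\ne0$, then $P$ has a polynomial left inverse, which proves statement 2. If $\gamma=0$, the Smith form gives a polynomial matrix $Q$ with $QP=\zeta I$. Thus $\Delta\xi=Q(z)(0,y)$. In addition,

$$
P(1)\xi(k)=(-\Delta x(k),\,y(k)),\qquad \ker P(1)=\mathcal N.
$$

These identities give (4). The upper bounds on $\Gamma_i$ follow after extending trajectories by zero to negative times.

Finally, let $(\bar x,\bar a)\in\mathcal N$ with $\bar a_i\ne0$. By controllability, the attacker can steer the state from zero to $\bar x$ in $n$ steps, and then apply $\bar a$ forever. The output of this attack has finite support. The sum of its delays by $0,1,2,\dots$ steps has bounded output and satisfies $a_i(k)=\bar a_ik+O(1)$. Rescaling gives $\Gamma_i(k)=\Omega(k)$. ∎
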